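\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hz}{\widehat{\mathbf{z}}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\textbf{A Short Convergence Proof for Flexible Parallel Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Facchinei, Sagratella, and Scutari
that all limit points of their inexact parallel algorithm are stationary.
Earlier proofs establish that the solution map of the subproblems is
Lipschitz, characterize its fixed points, and rule out oscillations of the
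residual by contradiction. None of these steps is needed. We use one
inequality, which gives both descent and stationarity, and one observation:
a late iterate moves very little before the residual first becomes small.
The theorem is obtained in full, with a nonconvex objective, greedy block
selection, and inexact updates.
\end{abstract}

\noindent\textbf{Keywords:} Parallel optimization, successive convex
approximation, diminishing step-size, stationary solution.

\section{Introduction}

Many large problems in signal processing and learning, the Lasso among them,
have the form
\begin{equation}\label{eq:problem}
\min_{\x\in X}\; V(\x)\triangleq F(\x)+G(\x),
\end{equation}
where $F$ is smooth but possibly nonconvex, and $G$ is convex and block
separable. Facchinei, Sagratella, and Scutari \cite{FSS}, building on
\cite{SFSPP}, proposed to solve \eqref{eq:problem} by minimizing in parallel
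one convex model per block, and then moving a greedily chosen set of blocks
towards the (approximate) minimizers. Their main theorem says that, with
diminishing step-sizes, every limit point is stationary.

The proof in \cite{FSS}, like that in the journal version \cite{FSSj},
revolves around the map $\hx(\bullet)$ that sends a point to the minimizers of
its models. A descent estimate shows that the residual $\|\hx(\x^k)-\x^k\|$
has lower limit zero. Most of the work then goes into replacing the lower
limit by a limit. For this one proves that $\hx(\bullet)$ is Lipschitz, and
shows by contradiction that the residual cannot cross an interval
$[\delta,2\delta]$ infinitely often. Finally, the fixed points of
$\hx(\bullet)$ are identified with the stationary solutions. The most compact
version of this argument that we know is \cite[Theorem~1]{RHLP}; it concerns
exact updates with random or cyclic selection, and imports the Lipschitz
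property from \cite{FSS}. The lecture notes \cite{SS} also pass through the
continuity and the fixed points of $\hx(\bullet)$. The crossing argument can
be packaged as a lemma on sequences, as in \cite{AIS}, but regularity of
$\hx(\bullet)$ is then still needed to apply the lemma.

Closest to our approach is the work of Khanh, Mordukhovich, and Tran
\cite{KMT} on smooth unconstrained problems. They point out that it suffices
to reach each limit point along \emph{some} subsequence on which the search
directions vanish. They obtain such a subsequence in \cite[Lemma~3.1]{KMT},
crediting earlier arguments of Kiwiel and of Burke and Lin. Their proof treats
convergent and nonconvergent sequences separately, and in the second case
derives a contradiction from repeated crossings of an annulus.

In this paper we adopt their strategy and obtain a proof of the theorem of
\cite{FSS} with the following features: i) it uses no continuity or
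fixed-point property of $\hx(\bullet)$; ii) it has no crossing argument, since
the required subsequence is constructed directly; iii) all it needs to know
about the minimizers is one inequality with a one-line proof; and iv) it needs
the gradients of the models to be only continuous, rather than Lipschitz, in
the base point. To our knowledge it is the simplest proof available. It is
given in full in the Appendix and relies on no result of the papers just
mentioned.

\section{Problem Definition}\label{sec:problem}

Let $\mathcal N\triangleq\{1,\dots,N\}$ and
$X=X_1\times\cdots\times X_N\subseteq\R^n$, with $X_i\subseteq\R^{n_i}$. We
write $\x=(\x_1,\dots,\x_N)$ and denote by $\nabla_iF$ the gradient of $F$ in
the block $\x_i$. Norms are Euclidean. The assumptions on \eqref{eq:problem}
are those of \cite{FSS}:
\begin{itemize}
\item[(A1)] the sets $X_i$ are nonempty, closed, and convex;
\item[(A2)] $F$ is continuously differentiable on a neighborhood of $X$;
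\item[(A3)] $\nabla F$ is $L_F$-Lipschitz on $X$;
\item[(A4)] $G(\x)=\sum_i g_i(\x_i)$, where each $g_i$ is convex and
continuous on $X_i$;
\item[(A5)] $V(\x)\to+\infty$ as $\|\x\|\to\infty$ in $X$.
\end{itemize}
A point $\bx\in X$ is \emph{stationary} if some
$\boldsymbol\xi\in\partial G(\bx)$ satisfies
$(\nabla F(\bx)+\boldsymbol\xi)^T(\y-\bx)\ge0$ for all $\y\in X$.

We use two textbook facts. The first is the Descent Lemma
\cite[Proposition~A.24]{Bertsekas}: under (A1)--(A3),
\begin{equation}\label{eq:DL}
F(\y)\le F(\x)+\nabla F(\x)^T(\y-\x)+\tfrac{L_F}{2}\|\y-\x\|^2
\qquad\forall\,\x,\y\in X.
\end{equation}
The second is that $\bx\in X$ is stationary if and only if
\begin{equation}\label{eq:stat}
\nabla F(\bx)^T(\y-\bx)+G(\y)-G(\bx)\ge0\qquad\forall\,\y\in X.
\end{equation}
When $G$ is finite and convex on $\R^n$, or on an open convex set containing
$X$, this is the optimality condition for minimizing the convex function
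$\y\mapsto\nabla F(\bx)^T\y+G(\y)$ over $X$
\cite[Theorem~27.4]{Rockafellar}. When $G$ is regarded as a function on $X$
only, \eqref{eq:stat} says precisely that $\boldsymbol\xi=-\nabla F(\bx)$ is a
subgradient.

\section{Main Results}

We recall the algorithm of \cite{FSS}, state the theorem, and then comment on
its proof and hypotheses.

\medskip
\noindent\textbf{The models:} For each $i\in\mathcal N$ we are given a
function $P_i:X_i\times X\to\R$. With $\nabla$ acting on the first argument,
it satisfies:
\begin{itemize}
\item[(P1)] for each $\w\in X$, $P_i(\bullet;\w)$ is convex and $C^1$ on
$X_i$;
\item[(P2)] for each $\w\in X$, $\nabla P_i(\w_i;\w)=\nabla_iF(\w)$;
\item[(P3)] for each $\y_i\in X_i$, $\nabla P_i(\y_i;\bullet)$ is Lipschitz on
$X$.
\end{itemize}
Given $\tau_i\ge0$ and positive definite matrices $\Q_i(\w)$, symmetric
without loss of generality, set
\[
h_i(\y_i;\w)\triangleq P_i(\y_i;\w)
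+\tfrac{\tau_i}{2}(\y_i-\w_i)^T\Q_i(\w)(\y_i-\w_i).
\]
These models must be uniformly strongly convex at the iterates $\x^k$:
\begin{itemize}
\item[(A6)] each $\Q_i(\bullet)$ is Lipschitz on $X$, and there is $c>0$ such
that, for all $i$, $k$, and $\y_i,\z_i\in X_i$,
\begin{equation}\label{eq:sc}
h_i(\z_i;\x^k)-h_i(\y_i;\x^k)\ge
\nabla h_i(\y_i;\x^k)^T(\z_i-\y_i)+c\,\|\z_i-\y_i\|^2 .
\end{equation}
\end{itemize}
This is the more general form of (A6) adopted in \cite{FSSj}. In the setting
of \cite{FSS}, where $\Q_i(\x^k)\succeq q\mathbf I$ and the proof works with
the positive constant $q\min_i\tau_i$, it holds with
$c=\frac q2\min_i\tau_i$.

Since $\nabla h_i(\y_i;\w)=\nabla P_i(\y_i;\w)+\tau_i\Q_i(\w)(\y_i-\w_i)$, the
assumptions give
\begin{equation}\label{eq:h}
\nabla h_i(\w_i;\w)=\nabla_iF(\w),\quad\text{and $\nabla h_i$ is continuous in
each argument separately.}
\end{equation}
The $i$-th subproblem at iteration $k$ is strongly convex, with unique
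solution
\[
\hx_i^k=\hx_i(\x^k)\triangleq
\operatorname*{argmin}_{\y_i\in X_i}\;\{h_i(\y_i;\x^k)+g_i(\y_i)\}.
\]

\noindent\textbf{The selection rule:} Blocks are ranked by functions $E_i$
such that, for constants $0<\underline s_i\le\bar s_i$,
\begin{equation}\label{eq:eb}
\underline s_i\|\hx_i^k-\x_i^k\|\le E_i(\x^k)\le\bar s_i\|\hx_i^k-\x_i^k\|.
\end{equation}

\begin{center}
\begin{minipage}{0.92\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: the inexact parallel algorithm of \cite{FSS}}
\par\smallskip\hrule\smallskip
\textbf{Data:} $\x^0\in X$, $\rho\in(0,1]$, step-sizes $\gamma^k$, tolerances
$\varepsilon_i^k\ge0$. For $k=0,1,\dots$:

\smallskip
(S.1) Stop if $\x^k$ is stationary.

(S.2) For each $i\in\mathcal N$, pick $\z_i^k\in X_i$ with
$\|\z_i^k-\hx_i^k\|\le\varepsilon_i^k$.

(S.3) Pick $S^k\subseteq\mathcal N$ containing an index $j$ with
$E_j(\x^k)\ge\rho\max_iE_i(\x^k)$.

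\phantom{(S.3)} Let $\hz_i^k=\z_i^k$ if $i\in S^k$, and $\hz_i^k=\x_i^k$
otherwise.

(S.4) Let $\x^{k+1}=\x^k+\gamma^k(\hz^k-\x^k)$.
\par\smallskip\hrule
\end{minipage}
\end{center}

\begin{theorem}[{\cite[Theorem~1]{FSS}}]\label{thm:main}
Assume (A1)--(A6) and (P1)--(P3), and let the data of Algorithm~1 satisfy:
i) $\gamma^k\in(0,1]$; ii) $\gamma^k\to0$; iii) $\sum_k\gamma^k=\infty$;
iv) $\sum_k(\gamma^k)^2<\infty$; and v) for some $\alpha_1,\alpha_2\ge0$ and
all $i$ and $k$,
\[
\varepsilon_i^k\le\gamma^k\alpha_1\min\{\alpha_2,\,1/\|\nabla_iF(\x^k)\|\}
\qquad(1/0\triangleq\infty).
\]
If $\max_i\varepsilon_i^k>0$ for infinitely many $k$, assume in addition that
$G$ is Lipschitz on $X$. Then, unless the algorithm stops at a stationary
solution of \eqref{eq:problem}, the sequence $\{\x^k\}$ has limit points, and
all of them are stationary.
\end{theorem}

\noindent\textbf{On the proof.} Let $r_k$ be the norm of the residual on the
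selected blocks. The usual descent estimate gives
$\sum_k\gamma^kr_k^2<\infty$, and step $k$ has length at most $\gamma^kr_k$
plus a summable error. While $r_k>\delta$ we have
$\gamma^kr_k\le\gamma^kr_k^2/\delta$. So, starting from a late iterate near a
limit point $\bx$, the distance traveled until $r_k$ first drops to $\delta$
is at most the tail of a convergent series. At that moment the iterate is
still near $\bx$ and the residual is small, which is all that is needed to
pass to the limit.

The descent estimate and the use of \eqref{eq:eb} follow \cite{FSS} and are
reproved below. The other parts of that proof change as follows.
\begin{center}
\begin{tabular}{ll}
\hline
In \cite{FSS} & Here\\
\hline
Uniform Lipschitz bound on the model gradients & not needed\\
Lipschitz continuity of $\hx(\bullet)$ & not needed\\
Descent and fixed-point properties of $\hx(\bullet)$
 & Lemma~\ref{lem:ineq}, used twice\\
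Convergence lemma for almost decreasing sequences & a telescoping sum\\
Crossing argument by contradiction & Lemma~\ref{lem:first}, a direct estimate\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{On the Lipschitz assumptions.} Property (P3) and the
Lipschitz continuity of $\Q_i$ enter only through \eqref{eq:h}. Hence
Theorem~\ref{thm:main} remains true if $\nabla P_i(\y_i;\bullet)$ and
$\Q_i(\bullet)$ are merely continuous. In particular, the constant in (P3) may
depend on $\y_i$, whereas \cite[Lemma~2(ii)]{FSS} needs a uniform one. The two
readings of (P3) do differ. For $F(x)=\sqrt{1+x^2}$ on $\R$ and its
second-order Taylor model $P$, the derivative of $\nabla P(y;w)$ in $w$ is
$F'''(w)(y-w)$, which is bounded in $w$ for each $y$, but not uniformly in
$y$.

\medskip
\noindent\textbf{On the case $\tau_i=0$.} The data of the algorithm in
\cite{FSS} formally allow $\tau_i=0$, although the subproblems are taken there
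to be strongly convex. Theorem~\ref{thm:main} covers $\tau_i=0$ whenever
\eqref{eq:sc} holds, and without \eqref{eq:sc} the conclusion can fail. Take
$X=[-1,1]\times[0,1]$, $F(\x)=x_1^2/2+x_2$, $G=0$, linear models,
$\tau_1=\tau_2=0$, exact solutions, $E_i(\x^k)=|\widehat x_i^k-x_i^k|$,
$\gamma^k=1/(k+2)$, and $\x^0=(1/\sqrt2,1)$. Then $x_1^k$ stays irrational,
$\widehat x_1^k=-\operatorname{sign}x_1^k$, and $E_1(\x^k)>1\ge E_2(\x^k)$.
Thus $S^k=\{1\}$ is always admissible. With this choice $x_2^k\equiv1$, and no
limit point is stationary.

\section{Conclusions}

The convergence theorem of \cite{FSS} follows from the Descent Lemma, one
inequality for the subproblems, and a bound on the distance traveled before
the residual first becomes small. No study of the solution map is required,
and for this reason the Lipschitz assumptions on the models can be relaxed to
continuity.

\section{Appendix: Proof of Theorem 1}

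\subsection{Intermediate results}

\begin{lemma}\label{lem:ineq}
For all $i$, $k$, and $\y_i\in X_i$,
\begin{equation}\label{eq:key}
\nabla h_i(\y_i;\x^k)^T(\hx_i^k-\y_i)+g_i(\hx_i^k)-g_i(\y_i)
\le-c\,\|\hx_i^k-\y_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By minimality,
$g_i(\hx_i^k)-g_i(\y_i)\le h_i(\y_i;\x^k)-h_i(\hx_i^k;\x^k)$. Apply
\eqref{eq:sc} with $\z_i=\hx_i^k$.
\end{proof}

The next lemma is a variant, with summable errors, of \cite[Lemma~3.1]{KMT}.
Our proof trades distance against residual, in the spirit of Ekeland's
principle \cite{Ekeland}.

\begin{lemma}\label{lem:first}
Let $\bx$ be a limit point of a sequence with
$\|\x^{k+1}-\x^k\|\le\gamma^kr_k+e_k$, where $\gamma^k,r_k,e_k\ge0$,
$\sum_k\gamma^k=\infty$, $\sum_k\gamma^kr_k^2<\infty$, and
$\sum_ke_k<\infty$. Then for every $\delta>0$ there is an index $\ell$ with
$r_\ell\le\delta$ and $\|\x^\ell-\bx\|\le\delta$.
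\end{lemma}

\begin{proof}
Since $\bx$ is a limit point and tails of convergent series tend to zero, some
$m$ satisfies
\[
\|\x^m-\bx\|+\sum_{k\ge m}\big(\gamma^kr_k^2/\delta+e_k\big)\le\delta .
\]
Let $\ell\ge m$ be the first index with $r_\ell\le\delta$; it exists because
$\sum_k\gamma^k=\infty$ and $\sum_k\gamma^kr_k^2<\infty$. For $m\le k<\ell$ we
have $r_k>\delta$, so $\|\x^{k+1}-\x^k\|\le\gamma^kr_k^2/\delta+e_k$. The
triangle inequality gives $\|\x^\ell-\bx\|\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that the algorithm does not stop. By i) and (A1), all iterates lie in
$X$. Set $L_G=0$ if the tolerances are eventually zero; otherwise let $L_G$ be
a Lipschitz constant of $G$, and hence of every $g_i$. Put
\[
r_k\triangleq\Big(\sum_{i\in S^k}\|\hx_i^k-\x_i^k\|^2\Big)^{1/2},\qquad
a\triangleq N\alpha_1(1+\alpha_2L_G),\qquad b\triangleq N\alpha_1\alpha_2 .
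\]
By (S.2), (S.3), and v), for all $k$,
\begin{equation}\label{eq:step}
\|\hz^k-\x^k\|\le r_k+b\gamma^k .
\end{equation}

\noindent\textbf{Descent.} For all large $k$ and all $i$, condition v) gives
\[
\nabla_iF(\x^k)^T(\z_i^k-\hx_i^k)+g_i(\z_i^k)-g_i(\hx_i^k)
\le\big(\|\nabla_iF(\x^k)\|+L_G\big)\varepsilon_i^k\le a\gamma^k/N .
\]
Add \eqref{eq:key} with $\y_i=\x_i^k$, use \eqref{eq:h}, and sum over
$i\in S^k$:
\[
\nabla F(\x^k)^T(\hz^k-\x^k)+G(\hz^k)-G(\x^k)\le-c\,r_k^2+a\gamma^k .
\]
By convexity, $G(\x^{k+1})-G(\x^k)\le\gamma^k(G(\hz^k)-G(\x^k))$. Together
with \eqref{eq:DL} and \eqref{eq:step}, this yields, for all large $k$,
\begin{align*}
V(\x^{k+1})-V(\x^k)
&\le\gamma^k(-c\,r_k^2+a\gamma^k)+L_F(\gamma^k)^2(r_k^2+b^2)\\
&\le-\tfrac c2\,\gamma^kr_k^2+(a+L_Fb^2)(\gamma^k)^2,
\end{align*}
where we used $\gamma^k\le1$ and then $L_F\gamma^k\le c/2$, which eventually
holds by ii). Now sum over $k$. By iv), $\{V(\x^k)\}$ is bounded above, so by
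(A5) the sequence $\{\x^k\}$ is bounded and has limit points, all in $X$.
Being continuous and coercive, $V$ is also bounded below on $X$, and therefore
$\sum_k\gamma^kr_k^2<\infty$.

\medskip
\noindent\textbf{Choice of the indices.} Let $\bx$ be any limit point. By
(S.4) and \eqref{eq:step}, Lemma~\ref{lem:first} applies with
$e_k=b(\gamma^k)^2$. Taking $\delta=1,\frac12,\frac13,\dots$, we get a
sequence of indices $\ell$ along which $\x^\ell\to\bx$ and $r_\ell\to0$. If
$j\in S^\ell$ is the index in (S.3), then \eqref{eq:eb} gives, for every $i$,
\[
\rho\,\underline s_i\|\hx_i^\ell-\x_i^\ell\|\le\rho E_i(\x^\ell)
\le E_j(\x^\ell)\le\big(\max_p\bar s_p\big)\,r_\ell .
\]
Hence $\hx^\ell\to\bx$ as well.

\medskip
\noindent\textbf{Stationarity.} Fix $i$ and $\y_i\in X_i$, and pass to the
limit in \eqref{eq:key} along these indices. By \eqref{eq:h} and (A4),
\[
\nabla h_i(\y_i;\bx)^T(\y_i-\bx_i)+g_i(\y_i)-g_i(\bx_i)\ge0
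\qquad\forall\,\y_i\in X_i .
\]
We finish with the classical device of Minty \cite{Minty}. Replace $\y_i$ by
$\bx_i+t(\y_i-\bx_i)$ with $t\in(0,1]$, use the convexity of $g_i$, and divide
by $t$:
\[
\nabla h_i\big(\bx_i+t(\y_i-\bx_i);\bx\big)^T(\y_i-\bx_i)
+g_i(\y_i)-g_i(\bx_i)\ge0 .
\]
As $t\downarrow0$, the gradient tends to $\nabla_iF(\bx)$ by \eqref{eq:h}.
Summing over $i$ gives \eqref{eq:stat}, so $\bx$ is stationary.
\hfill$\square$

\medskip
\noindent\textbf{Remark.} The limit $\|\hx^k-\x^k\|\to0$, which is an
intermediate step in \cite{FSS} and not part of the theorem, can be recovered
afterwards. Consider a subsequence along which $\x^k\to\bx$. Sum
\eqref{eq:key} with $\y_i=\x_i^k$ over all $i$, and combine the result with
\eqref{eq:stat} at $\y=\hx^k$:
\[
c\,\|\hx^k-\x^k\|^2\le L_F\|\x^k-\bx\|\,\|\hx^k-\x^k\|
+\nabla F(\bx)^T(\x^k-\bx)+G(\x^k)-G(\bx).
\]
So the residual tends to zero along every convergent subsequence, and hence,
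$\{\x^k\}$ being bounded, along the whole sequence.

\end{document}
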